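# A Short Proof of the Adjustment Criterion for Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Zander, Liśkiewicz and Textor (2014) characterized the valid adjustment sets in every adjustment amenable maximal ancestral graph (MAG) without selection variables, for arbitrary sets of exposures and outcomes. We give a short proof of their theorem. It works throughout with one condition: the open proper walks from exposures to outcomes are exactly the causal ones. A single minimality argument transfers this condition from an amenable MAG to each directed acyclic graph (DAG) that it represents. We also prove the DAG case directly, so that the only result taken from the literature is the global Markov property of DAGs.

## 1 INTRODUCTION

Whether adjusting for covariates $\mathbf Z$ yields the causal effect of $\mathbf X$ on $\mathbf Y$ depends on the causal structure. For a known DAG, the back-door criterion gives a sufficient condition (Pearl, 2009), and the criterion of Shpitser et al. (2010) gives an exact one. A MAG represents infinitely many DAGs with latent variables, and an adjustment set must work in all of them. Van der Zander et al. (2014, Theorem 5.8) showed that this can be decided in the MAG itself, provided that it is adjustment amenable and there is no selection bias. This is the theorem we prove.[^1]

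The original proof takes the DAG case as given and transfers the two clauses of the criterion separately. It draws on eleven auxiliary lemmas and corollaries, which involve inducing paths relative to varying conditioning sets and "inducing $\mathbf Z$-trails". It ends with a nested case analysis showing that a non-causal walk stays non-causal. The journal version also uses a section of such lemmas (van der Zander et al., 2019, Section 9.5). Perković et al. (2018) prove the DAG case anew and extend the criterion to equivalence classes, but they cite the MAG case. Chen and Mooij (2026) obtain an adjustment criterion from a much larger theory that also covers selection bias.

We simplify both layers of the argument. In Section 3, soundness for DAGs follows from one modified factorization, without do-calculus or counterfactuals. Completeness follows from one distribution built on a violating walk, however often that walk meets itself. In Section 4, we pass from DAGs to MAGs by cutting a violating walk into as few inducing walks as possible, while keeping a cut where the walk first runs against an arrow. Only that cut then needs attention. Neither $\mathbf Z$-trails nor a separate argument for descendants of mediators is required.

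Several ingredients are known. The walk form of the criterion is due, for DAGs and their equivalence classes, to Henckel et al. (2024, Lemma 22), who use it algorithmically. The facts on inducing walks are versions of results by Verma and Pearl (1990), Richardson and Spirtes (2002) and Zhang (2008). Merging inducing paths at colliders is also a step of the original proof. We prove all of these in the form needed. Our contribution is the transfer argument of Lemma 4.4, together with the short treatment of DAGs.

[^1]: The workshop proceedings containing that paper comprise several independent contributions. We are concerned only with this one and its main theorem.

## 2 PRELIMINARIES

**Graphs and walks.** Graphs are finite, have directed and bidirected edges, and contain no loops or directed cycles. The sets $An(\cdot)$ and $De(\cdot)$ of ancestors and descendants include the nodes themselves. A *walk* may repeat nodes, and a *path* may not. An inner position of a walk is a *collider* if both of its edges have an arrowhead there, and a *non-collider* otherwise.

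We fix pairwise disjoint node sets $\mathbf X,\mathbf Y,\mathbf Z$. A *proper walk* leads from $\mathbf X$ to $\mathbf Y$ and meets $\mathbf X$ only in its first position. It is *causal* if all of its edges are directed forward, in which case it is a path.

**Separation.** Consider a walk whose ends are outside $\mathbf Z$. It is *m-connecting* given $\mathbf Z$ if its non-colliders are outside $\mathbf Z$ and its colliders are in $An(\mathbf Z)$. It is *open* if, in addition, its colliders are in $\mathbf Z$. The set $\mathbf Z$ *m-separates* two node sets if no m-connecting path joins them. In DAGs this is d-separation. The following lemma is standard (see Koster, 2002) and is proved in Appendix A.1.

**Lemma 2.1.** *If two distinct nodes are joined by an m-connecting walk, then they are joined by an open walk and by an m-connecting path.*

**Adjustment.** A distribution is *consistent* with a DAG $\mathcal G$ if it factorizes as $p(\mathbf v)=\prod_j p(v_j\mid pa_j)$. State spaces are not fixed in advance. We obtain $p(\cdot\mid do(\mathbf x))$ by dropping the factors of $\mathbf X$ and setting $\mathbf X=\mathbf x$ in the others. We call $\mathbf Z$ an *adjustment set in $\mathcal G$* if every consistent $p$ satisfies

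$$p(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}p(\mathbf y\mid \mathbf x,\mathbf z)\,p(\mathbf z). \tag{1}$$

As usual, (1) is required where its right side is defined, that is, for those $\mathbf x$ with $p(\mathbf x,\mathbf z)>0$ whenever $p(\mathbf z)>0$.

We use the *global Markov property* (Lauritzen et al., 1990): if $q$ is consistent with a DAG in which $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$, then $q(\mathbf y\mid\mathbf x,\mathbf z)=q(\mathbf y\mid\mathbf z)$ whenever $q(\mathbf x,\mathbf z)>0$.[^2]

[^2]: For densities, read sums as integrals and compute all marginals from the product. Separation then gives $q(\mathbf x,\mathbf y,\mathbf z)=f(\mathbf x,\mathbf z)g(\mathbf y,\mathbf z)$ pointwise, so the property can be used at a fixed $\mathbf x$.

## 3 ADJUSTMENT IN DAGS

### 3.1 THE CRITERION IN TERMS OF WALKS

This subsection applies to any graph $\mathcal H$, and hence to both DAGs and MAGs. Let $\mathbf P$ be the set of nodes outside $\mathbf X$ that lie on proper causal paths. The *proper back-door graph* $\mathcal H^{pbd}$ results from deleting the first edges of these paths. These are exactly the directed edges from $\mathbf X$ to $\mathbf P$.

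**Definition 3.1** (Criteria). Consider the following conditions.

- (a) $\mathbf Z\cap De(\mathbf P)=\emptyset$.
- (b) No proper non-causal path is m-connecting given $\mathbf Z$.
- (c) $\mathbf Z$ m-separates $\mathbf X$ and $\mathbf Y$ in $\mathcal H^{pbd}$.

The *adjustment criterion* (AC) consists of (a) and (b). The *constructive back-door criterion* (CBC) consists of (a) and (c). The *walk criterion* (WC) states that **a proper walk is open if and only if it is causal**.

**Lemma 3.2.** *In every graph, AC, CBC and WC are equivalent.*

*Proof.* We first derive (a) from WC. Proper causal paths are open, so $\mathbf P\cap\mathbf Z=\emptyset$. Suppose there is a directed path from some $W\in\mathbf P$ to $\mathbf Z$, and let $C$ be its first node in $\mathbf X\cup\mathbf Z$. Insert the detour $W\to\dots\to C\leftarrow\dots\leftarrow W$ into a proper causal path through $W$. If $C\in\mathbf Z$, the resulting walk is proper, open and non-causal. If $C\in\mathbf X$, the same holds for its part starting at $C$. Both contradict WC.

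We may therefore assume (a). Then all proper causal paths are open, and $An(\mathbf Z)$ is the same in $\mathcal H$ and $\mathcal H^{pbd}$. A proper m-connecting walk can use a deleted edge only as its first edge. If it does, it is causal, since otherwise its first collider would lie in $De(\mathbf P)\cap An(\mathbf Z)=\emptyset$. Thus the proper non-causal m-connecting walks of $\mathcal H$ are exactly the proper m-connecting walks of $\mathcal H^{pbd}$.

Consequently, (b) says that $\mathcal H^{pbd}$ has no proper m-connecting path, and WC says that it has no proper open walk. Any walk from $\mathbf X$ to $\mathbf Y$ becomes proper when started at its last visit to $\mathbf X$. By Lemma 2.1, both statements are equivalent to (c). □

### 3.2 SOUNDNESS AND COMPLETENESS

The first half of the next proof is an edge intervention (Shpitser and Tchetgen Tchetgen, 2016), a relative of node splitting (Richardson and Robins, 2013). The second half adapts the classical idea of concentrating a distribution on one connecting path (Geiger and Pearl, 1988; Meek, 1995).

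**Proposition 3.3.** *$\mathbf Z$ is an adjustment set in a DAG $\mathcal G$ if and only if WC holds in $\mathcal G$.*

*Proof.* $\Leftarrow$: By Lemma 3.2, (a) and (c) hold. Fix $p$ and $\mathbf x$. Define $q$ from the factorization of $p$ by freezing the $\mathbf X$-arguments at $\mathbf x$ in the factors of the nodes in $\mathbf P$. Then $q$ is consistent with $\mathcal G^{pbd}$ and has three properties.

1. $q(\mathbf z)=p(\mathbf z)$, because by (a) no factor of an ancestor of $\mathbf Z$ has changed.
2. $q(\mathbf x,\mathbf y,\mathbf z)=p(\mathbf x,\mathbf y,\mathbf z)$, because the two products agree where $\mathbf X=\mathbf x$.
3. $q(\mathbf y)=p(\mathbf y\mid do(\mathbf x))$. To see this, let $\mathbf R\supseteq\mathbf Y$ consist of the nodes having a directed path to $\mathbf Y$ that avoids $\mathbf X$. Their parents lie in $\mathbf R\cup\mathbf X$, and those with a parent in $\mathbf X$ belong to $\mathbf P$. So under both distributions, the marginal of $\mathbf R$ is the product of the factors of $\mathbf R$ evaluated at $\mathbf X=\mathbf x$.

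By (c) and the Markov property,

$$p(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}q(\mathbf y\mid\mathbf z)q(\mathbf z)=\sum_{\mathbf z}q(\mathbf y\mid\mathbf x,\mathbf z)q(\mathbf z)=\sum_{\mathbf z}p(\mathbf y\mid\mathbf x,\mathbf z)p(\mathbf z).$$

$\Rightarrow$: Let $w$ be a proper walk that violates WC. Give its *positions* separate bits $\xi_0,\dots,\xi_n$, and orient the chain of bits as the edges of $w$ are oriented. Given its parent bits, let $\xi_i=1$ with probability $(1+s)/4$, where $s\in\{0,1,2\}$ is their sum. Let each node on $w$ be the tuple of the bits at its positions, and let all other nodes be independent fair coins.

This distribution is strictly positive and consistent with $\mathcal G$. Since $\mathbf X$ occupies only position $0$, equation (1) would imply

$$p(\xi_n=1\mid do(\xi_0=t))=\sum_{\mathbf z}p(\xi_n=1\mid \xi_0=t,\mathbf z)\,p(\mathbf z),\qquad t=0,1. \tag{2}$$

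We show that exactly one side of (2) depends on $t$.

Suppose $w$ is causal and not open. The bits form a Markov chain, and $\mathbf z$ fixes an inner bit, so the right side is constant. The two values of the left side differ by $4^{-n}$.

Suppose $w$ is open and not causal. The left side is constant, because $\xi_0$ is not an ancestor of $\xi_n$ in the chain. The bits fixed by $\mathbf z$ are exactly the colliders. Summing out the other inner bits expresses the $2\times2$ table $T_{\mathbf z}(t,u)=p(\xi_0=t,\xi_n=u,\mathbf z)$, up to a positive constant, as a product with one matrix per position:

| Position | Matrix | Determinant |
|---|---|---|
| no parent | $\begin{pmatrix}3&0\\0&1\end{pmatrix}$ | $3$ |
| one parent | $\begin{pmatrix}3&1\\2&2\end{pmatrix}$ or its transpose | $4$ |
| collider, fixed to $0$ or $1$ | $\begin{pmatrix}3&2\\2&1\end{pmatrix}$ or $\begin{pmatrix}1&2\\2&3\end{pmatrix}$ | $-1$ |

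Hence $\det T_{\mathbf z}$ is nonzero, and its sign does not depend on $\mathbf z$. Dividing it by the two row sums of $T_{\mathbf z}$ gives $p(\xi_n=1\mid\xi_0=1,\mathbf z)-p(\xi_n=1\mid\xi_0=0,\mathbf z)$. So the right side of (2) depends on $t$. □

## 4 ADJUSTMENT IN MAGS

As in the original theorem, there are no selection variables, and hence no undirected edges. A *MAG* is a graph in which no bidirected edge joins a node to one of its ancestors, and any two non-adjacent nodes are m-separated by some set of other nodes.

Let $\mathcal M$ be a MAG on the *observed* nodes $\mathbf V\supseteq\mathbf X\cup\mathbf Y\cup\mathbf Z$. Let $\mathcal G$ be a DAG on $\mathbf V$ and possibly further, *latent* nodes. Then $\mathcal M$ *represents* $\mathcal G$ if the following hold for all distinct $U,V\in\mathbf V$ (Richardson and Spirtes, 2002):

- $U$ and $V$ are adjacent in $\mathcal M$ if and only if no subset of $\mathbf V\setminus\{U,V\}$ separates them in $\mathcal G$.
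- If they are adjacent, their edge has a tail at $U$ if and only if $U\in An(V)$ in $\mathcal G$.

We call $\mathbf Z$ an *adjustment set in $\mathcal M$* if it is one in every DAG that $\mathcal M$ represents.

The *canonical DAG* $\mathcal C(\mathcal M)$ has a fork $U\leftarrow L\to V$, with a new latent node $L$, in place of each edge $U\leftrightarrow V$. This replacement preserves ancestry among observed nodes and the colliders of paths between them, so it preserves separation by observed sets. By the two defining properties of a MAG, $\mathcal M$ therefore represents $\mathcal C(\mathcal M)$.

**Definition 4.1** (Visibility (Zhang, 2008); amenability (van der Zander et al., 2014)). An edge $X\to D$ of $\mathcal M$ is *visible* if, for some node $A\ne D$ not adjacent to $D$, there is a path

$$A\mathrel{*\!\!\to}V_1\leftrightarrow\dots\leftrightarrow V_k=X,\qquad k\ge1,$$

on which every $V_i$ is a parent of $D$. Here $*\!\!\to$ stands for $\to$ or $\leftrightarrow$. The MAG is *adjustment amenable* relative to $(\mathbf X,\mathbf Y)$ if the first edge of each proper causal path is visible.

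Van der Zander et al. define visibility through the represented DAGs and quote the form above as equivalent. Appendix A.2 verifies that their hypothesis implies ours.

### 4.1 INDUCING WALKS

A walk of positive length in $\mathcal G$ between observed nodes $U$ and $V$, possibly equal, is *inducing* if all of its nodes lie in $An(\{U,V\})$ and all of its observed inner positions are colliders.

**Lemma 4.2** (Verma and Pearl, 1990; Richardson and Spirtes, 2002). *Distinct observed nodes $U,V$ of a DAG are joined by an inducing walk if and only if no set $\mathbf S$ of other observed nodes separates them.*

*Proof.* $\Leftarrow$: Let $\mathbf S$ consist of the observed nodes in $An(\{U,V\})\setminus\{U,V\}$, and take a path that is m-connecting given $\mathbf S$. Each of its nodes is an ancestor of an end or of a collider, so it lies in $An(\{U,V\})$. Its observed inner nodes thus belong to $\mathbf S$ and must be colliders.

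$\Rightarrow$: Take an inducing walk and any $\mathbf S$. No non-collider is in $\mathbf S$. A collider outside $An(\mathbf S)$ has a directed path to $U$ or $V$, and this path avoids $\mathbf S$. Substitute it for the part of the walk between the collider and that end. This removes a collider, and creates neither a new collider nor a non-collider in $\mathbf S$. Repeating the step gives an m-connecting walk, and Lemma 2.1 applies. □

Thus, if $\mathcal M$ represents $\mathcal G$, two distinct nodes are adjacent in $\mathcal M$ exactly when an inducing walk joins them in $\mathcal G$. We need three rules for such walks. The third is due to Zhang (2008).

**Lemma 4.3.** *Let $\mathcal M$ represent $\mathcal G$.*

- **Tail rule.** *If an inducing walk from $U$ to $V$ begins with a tail, then $U\neq V$ and $\mathcal M$ contains $U\to V$.*
- **Merge rule.** *If inducing walks from $U$ to $C$ and from $C$ to $V$ meet in a collider, and $C\in An(\{U,V\})$, then their concatenation is inducing.*
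- **Visibility rule.** *If $X\to D$ is visible, then every inducing walk from $X$ to $D$ begins with a tail.*

*Proof.* For the tail rule, the second node of the walk is a child of $U$. It cannot be an ancestor of $U$, so it is an ancestor of $V$. Hence $U\ne V$ and $U\in An(V)$. The merge rule is immediate from the definition.

For the visibility rule, suppose an inducing walk from $X$ to $D$ begins with an arrowhead. Choose an inducing walk for each edge of the path in Definition 4.1. By the tail rule, each has an arrowhead at every end where its edge has one. Since all $V_i$ are in $An(D)$, the merge rule lets us prepend these walks one at a time. We obtain an inducing walk between the non-adjacent nodes $A$ and $D$, a contradiction. □

### 4.2 ADJUSTMENT CRITERION FOR MAGS

**Lemma 4.4** (Transfer). *If $\mathcal M$ is adjustment amenable and WC holds in $\mathcal M$, then WC holds in every DAG $\mathcal G$ that $\mathcal M$ represents.*

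*Proof.* By the tail rule, the observed nodes of a proper causal path in $\mathcal G$ form a proper causal path in $\mathcal M$. They therefore avoid $\mathbf Z$, and the path is open.

For the converse, suppose $\mathcal G$ has a proper open non-causal walk. Let $w$ be a shortest one, and let $X$ be its start.

*No inducing subwalk of $w$ leads from a node $U$ to itself.* Such a subwalk would begin with an arrowhead, by the tail rule, and $U\ne X$ because $w$ is proper. Delete it. If $U\in\mathbf Z$, both occurrences of $U$ were colliders, so the merged occurrence is a collider. If $U\notin\mathbf Z$, the first occurrence was a non-collider, so the edge before it points backward, and this edge remains. Either way we get a shorter proper open non-causal walk.

*Cutting the walk.* Let $C$ be the first position that $w$ leaves against the direction of an edge. Either $C$ is the start, or it is a collider and lies in $\mathbf Z$. Cutting $w$ at all observed positions gives pieces without colliders, and these are inducing. Among all ways of cutting $w$ into inducing walks that have $C$ as a cut position, choose one with the fewest pieces. The two ends count as cut positions. Each piece has distinct ends, so the cut nodes form a proper walk $w'$ in $\mathcal M$. By the tail rule, $w'$ is directed forward up to $C$.

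Every inner cut position other than $C$ has the same collider status on $w'$ as on $w$. Indeed, a non-collider remains one by the tail rule. A collider that became a non-collider would be an ancestor of a neighbouring cut node, and the merge rule would save a piece. Hence *$w'$ can fail to be open only at $C$.*

*The cut at $C$.* Let $D$ be the next cut node. If the edge of $\mathcal M$ between $C$ and $D$ had an arrowhead at $C$, then $w'$ would be open and non-causal, contrary to WC. So this edge is $C\to D$.

If $C$ is the start, then $w'$ is open and hence causal. By amenability, $X\to D$ is visible. But the piece from $X$ to $D$ begins with an arrowhead, contrary to the visibility rule.

Otherwise $w'$ contains $B\to C\to D$ with $C\in\mathbf Z$. The merge rule applies to the two pieces meeting at $C$, so $B$ and $D$ are adjacent. Their edge is $B\to D$, since $B\in An(D)$. Using it in place of $B\to C\to D$ changes no edge mark at $B$ or $D$. The resulting proper walk is therefore open, and hence causal. But then $w'$ is causal too, although it passes through $C\in\mathbf Z$. This contradicts WC. □

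**Theorem 4.5** (van der Zander et al., 2014, Theorem 5.8). *Assume there are no selection variables. Let $\mathbf X,\mathbf Y,\mathbf Z$ be pairwise disjoint node sets in a MAG $\mathcal M$ that is adjustment amenable relative to $(\mathbf X,\mathbf Y)$. The following are equivalent:*

- *(i) $\mathbf Z$ is an adjustment set in $\mathcal M$.*
- *(ii) AC holds in $\mathcal M$.*
- *(iii) CBC holds in $\mathcal M$.*

*Proof.* By Lemma 3.2, each of (ii) and (iii) is equivalent to WC in $\mathcal M$. By Proposition 3.3, (i) is equivalent to WC in every represented DAG. Lemma 4.4 shows that the former implies the latter.

Conversely, replacing bidirected edges by their forks turns a proper walk of $\mathcal M$ into a proper walk of $\mathcal C(\mathcal M)$. It changes neither whether the walk is open nor whether it is causal. So WC in $\mathcal C(\mathcal M)$ implies WC in $\mathcal M$. □

## 5 DISCUSSION

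The path criterion refers to descendants of mediators and of colliders, which need not lie on the path under study. Much of the work in the original proof goes into tracking these nodes under marginalization, and into recovering non-causality after a walk has been shortened. A violation of WC, by contrast, can be read off a single walk, and the cut at $C$ keeps track of the reason why that walk is non-causal. Amenability enters in one place only, when this cut is at the exposure.

We have not treated selection bias or equivalence classes of MAGs. For the latter, the reduction of Perković et al. (2018) uses the DAG and MAG theorems as inputs, so Proposition 3.3 and Theorem 4.5 can be substituted there.

## A APPENDIX

### A.1 WALKS AND PATHS

*Proof of Lemma 2.1.* To obtain an open walk, insert at each collider outside $\mathbf Z$ a detour along a shortest directed path to $\mathbf Z$ and back.

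To obtain a path, repeatedly delete the segment between two occurrences of a node $W$. Only the merged occurrence needs checking, and only if it is an inner position. If $W\in\mathbf Z$, both occurrences were colliders, and so is the merged one. If $W\notin\mathbf Z$, the merged occurrence is harmless unless it is a collider. In that case, either the first occurrence was already a collider, or the deleted segment left it along a forward edge. By acyclicity, that run of forward edges ends at a collider. Either way $W\in An(\mathbf Z)$. □

### A.2 THE ORIGINAL DEFINITION OF VISIBILITY

In Definition 5.4 of van der Zander et al. (2014), visibility of $X\to D$ excludes, in particular, any represented DAG containing $X\leftarrow L\to D$ with $L$ latent. The next lemma shows that such an edge is visible in the sense of Definition 4.1. Theorem 4.5 therefore covers every MAG that is amenable in their sense.

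**Lemma A.1** (Zhang, 2008). *If an edge $X\to D$ of $\mathcal M$ is not visible in the sense of Definition 4.1, then $\mathcal M$ represents the DAG obtained from $\mathcal C(\mathcal M)$ by adding a latent fork $X\leftarrow L\to D$.*

*Proof.* The new fork preserves ancestry among observed nodes and destroys no inducing walk. By Lemma 4.2, it suffices to show that it creates no inducing walk between distinct nodes $U,V$ that are non-adjacent in $\mathcal M$.

A shortest such walk is a path, since deleting a closed subwalk leaves an inducing walk. It must use the new fork. Write latent forks as bidirected edges. After exchanging $U$ and $V$ if necessary, the path begins

$$U=V_k\mathrel{*\!\!\to}V_{k-1}\leftrightarrow\dots\leftrightarrow V_0=X\leftrightarrow D,\qquad k\geq 0.$$

If every $V_i$ is a parent of $D$ in $\mathcal M$, replace this part by $U\to D$.

Otherwise let $j\ge1$ be the least index for which $V_j$ is not a parent of $D$. Since $X\to D$ is not visible, $V_j$ is adjacent to $D$. It is not a child of $D$, because in a MAG the path $V_{j-1}\to D\to V_j$ is incompatible with the edge $V_j\mathrel{*\!\!\to}V_{j-1}$. So $\mathcal M$ contains $V_j\leftrightarrow D$, and we substitute this edge for the part from $V_j$ to $D$.

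In both cases we obtain an inducing walk from $U$ to $V$ in $\mathcal C(\mathcal M)$. This is impossible, since $\mathcal M$ represents $\mathcal C(\mathcal M)$. □
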